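\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=3.2cm,right=3.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dmin}{d_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Diversity of Multi-Swarm CBO: A Scalar Proof]{Diversity of Multi-Swarm Consensus-Based Optimization: A Scalar Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The main theorem of Klamroth, Stiglmayr and Totzeck on multi-swarm Consensus-based Optimization states that, for strictly convex biobjective problems, the swarms concentrate at points whose images on the Pareto front are at least a given distance $\dmin$ apart. We give a short proof that needs no separation of time scales, no bound on the noise and no earlier convergence theory. Its first step is the observation that the symmetry assumption of the theorem admits at most two swarms. We therefore add a second short argument, which works for any number of swarms and does not use that assumption. It shows that ordered weights converge and that each distance between neighbors tends to $\dmin$ or to $0$. For regularly parametrized fronts the second case occurs only for a null set of initial weights, but with three swarms it does occur.
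\end{abstract}

\maketitle

\section{Introduction}

A decision maker who has to balance two competing goals is best served by a short list of optimal compromises that differ visibly from each other. We study a method that produces such a list for the \emph{biobjective problem}
\begin{equation}\tag{MOP}\label{eq:MOP}
 \min_{x\in\X} f(x)=(f_1(x),f_2(x)),
\end{equation}
where $f$ is continuous and $\X$ is $\rr^n$ or a box. A feasible point is \emph{efficient} if neither objective can be lowered without raising the other, and the images of the efficient points form the \emph{Pareto front}. For $0<s<1$, every minimizer of the \emph{weighted sum}
\begin{equation}\label{eq:sum}
 s f_1(x)+(1-s)f_2(x)
\end{equation}
is efficient, see \cite{Ehrgott}.

\emph{Consensus-based Optimization} (CBO) \cite{PTTM,CCTT} minimizes a single function with a swarm of particles. In the anisotropic form of \cite{CJLZ}, each particle follows
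\begin{equation}\label{eq:CBO}
 \dd X_t=-(X_t-v_t)\dd t+\sigma\diag(X_t-v_t)\dd B_t,
\end{equation}
where $v_t$ is a Gibbs average of the swarm with inverse temperature $\alpha$. Klamroth, Stiglmayr and Totzeck \cite{KST} treat \eqref{eq:MOP} with $K$ swarms (MSCBO). Each swarm minimizes its own weighted sum, and two weights repel each other when the corresponding outcomes are too close. Their main result \cite[Theorem~5]{KST} says that, in the mean-field model with $\alpha=\infty$, the swarms concentrate at points whose images have pairwise distance at least $\dmin$, the root of the interaction force. Related adaptive weights were proposed by Borghi, Herty and Pareschi \cite{BHP}, who find a gradient flow structure when the front is the unit simplex. See also \cite{Borghi} for a numerical study and \cite{SURF} for a different way of steering the weights. We know of no proof of the diversity theorem other than the original one.

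That proof writes the $K-1$ chords between neighboring outcomes as a system in $\rr^{2(K-1)}$. It shows that a product of two block matrices is positive definite, so that the interaction potential decreases. It then separates the time scales of weights and swarms and invokes the convergence theorem of \cite{CJLZ}. The goal of this paper is to replace these steps by scalar computations. From \cite{KST} we keep the model, the description of each weight vector by its first entry, and the plan of treating the weights before the swarms.

Section~\ref{sec:original} contains the complete proof of the theorem under its original assumptions. One test function shows that a swarm follows any convergent consensus point. A comparison of two matrix blocks shows that the symmetry assumption (A10) of \cite{KST} forces $K\le2$, and the weights then obey a single scalar equation. Since the method is meant for many swarms, we drop (A10) in Section~\ref{sec:general} and treat every $K$ with a Lyapunov function whose decay is one summation by parts. There we also determine in which sense the theorem survives without (A10). Section~\ref{sec:conclusion} concludes.

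\section{MSCBO under the original assumptions}\label{sec:original}

We first recall the model, then consider one swarm on its own, and finally turn to the weights.

\subsection{Mean-field dynamics and assumptions}\label{sec:setting}

We write the weight vector of swarm $k$ as $\lambda^k=(s_k,1-s_k)$ and set $I=[\epsilon_\lambda,1-\epsilon_\lambda]$ for a fixed $0<\epsilon_\lambda<\frac12$. Let $\bar x(s)$ be the minimizer of \eqref{eq:sum}, and put
\[
 F(s)\coloneqq f(\bar x(s)),\qquad d_k\coloneqq|F(s_{k+1})-F(s_k)|,\qquad
 u(z)\coloneqq\frac{A_f}{a_f}\e^{-z^2/a_f}-\frac{R_f}{r_f}\e^{-z^2/r_f},
\]
where $A_f,R_f,a_f,r_f>0$ and $|\cdot|$ is the Euclidean norm. By (A6) below only direct neighbors interact. The weight equation of \cite{KST}, with time scale $\tau>0$, is therefore
\begin{equation}\label{eq:weights}
 \dot s_k=w_k-w_{k-1},\qquad w_k\coloneqq\frac1\tau\,u(d_k)\,(s_{k+1}-s_k),\qquad w_0=w_K\coloneqq0 .
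\end{equation}
The law $\rho^k_t$ of swarm $k$ starts from a probability measure $\rho_0$ with finite second moment and solves the Fokker--Planck equation of \eqref{eq:CBO},
\begin{equation}\label{eq:FP}
 \partial_t\rho_t=\frac{\sigma^2}{2}\sum_{i=1}^n\partial_{ii}\bigl((x-v_t)_i^2\,\rho_t\bigr)+\nabla\cdot\bigl((x-v_t)\,\rho_t\bigr),
\end{equation}
with $v_t=v_t^k$. (The square, which comes from It\^o's formula, is not printed in \cite{KST}.) Solutions of \eqref{eq:FP} are distributional solutions that are continuous in time for the $1$-Wasserstein distance.

We adopt three conventions from the text preceding the theorem in \cite[Section~2.3]{KST}. First, the weights stay in $I$ for all times. Second, $\bar x$ is continuous on $I$; in \cite{KST} it is even differentiated. Third, $\alpha=\infty$ means that
\begin{equation}\label{eq:v}
 v_t^k=\bar x(s_k(t)).
\end{equation}
The numbered assumptions of \cite{KST} that concern us read as follows in our notation, with $\eta\coloneqq(1,-1)^\top$.
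\begin{itemize}
 \item[(A1)] The minimizer $\bar x(s)$ is unique for each weight $s\in I$.
 \item[(A5)] The front is a connected, strictly convex curve. In particular, no three of its points are collinear.
 \item[(A6)] We have $u<0$ on $[0,\dmin)$ and $u>0$ on $(\dmin,\infty)$, the front has room for $K$ points more than $\dmin$ apart, and only direct neighbors interact.
 \item[(A7)] The initial weights lie in $I$ and satisfy $s_1<\dots<s_K$.
 \item[(A8)] For $s\ne r$ there is a negative definite matrix $S(s,r)=S(r,s)\in\rr^{2\times2}$ with $(s-r)\,\eta=S(s,r)\,(F(s)-F(r))$.
 \item[(A9)] For each $s$ there is a negative definite matrix $T(s)\in\rr^{2\times2}$ with $F'(s)=T(s)\,\eta$.
 \item[(A10)] The product $\mathcal T\mathcal S$ is symmetric. Here $\mathcal S$ is block diagonal with blocks $S(s_k,s_{k+1})$, $k=1,\dots,K-1$. The matrix $\mathcal T$ is block tridiagonal, with $T(s_k)+T(s_{k+1})$ in position $(k,k)$ and $-T(s_{k+1})$ in positions $(k,k+1)$ and $(k+1,k)$.
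\end{itemize}
We will not need the regularity and growth bounds (A2)--(A4) or the separation of time scales (A11).

\subsection{Concentration of a single swarm}

By \eqref{eq:v}, each swarm solves a linear equation with a prescribed consensus point. As in \cite{FKR}, we estimate its distance to the target directly. We use a smoothed first moment in place of the second moment, so that no condition on $\sigma$ arises. This is to be expected from the pathwise decay of geometric Brownian motion; compare the almost sure consensus results in \cite{HJK,GHN}.

\begin{lemma}\label{lem:swarm}
Let $\rho_t$ solve \eqref{eq:FP}, where $v_t$ is continuous and $v_t\to v^*$ as $t\to\infty$. Then $\int|x-v^*|\dd\rho_t\to0$.
\end{lemma}

\begin{proof}
After a translation, $v^*=0$. Fix a coordinate $y=x_i$ and $\theta>0$, and let $\psi=\sqrt{y^2+\theta^2}$. For large $t$ the number $b=(v_t)_i$ satisfies $|b|\le\theta$, and hence $(y-b)^2\le2\psi^2$. Since $\psi'=y/\psi$, $\psi''=\theta^2/\psi^3$ and $\psi\ge\theta$, we get
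\[
 -(y-b)\psi'+\frac{\sigma^2}{2}(y-b)^2\psi''
 \le-\psi+\frac{\theta^2}{\psi}+\theta+\frac{\sigma^2\theta^2}{\psi}
 \le-\psi+(2+\sigma^2)\theta .
\]
We may test \eqref{eq:FP} with $\psi$, because a smooth cut-off at radius $R$ produces errors bounded by $C(1+|x|)\mathbf 1_{|x|\ge R}$. Thus, for large $t$,
\[
 \frac{\mathrm d}{\mathrm dt}\int\psi\dd\rho_t\le-\int\psi\dd\rho_t+(2+\sigma^2)\theta .
\]
It follows that $\limsup_{t\to\infty}\int|x_i|\dd\rho_t\le(2+\sigma^2)\theta$. Let $\theta\to0$ and sum over $i$.
\end{proof}

\subsection{Diverse approximation of the Pareto front}

It remains to show that the weights converge to a well-spaced limit. The following observation reduces this to a problem in one variable.

\begin{lemma}\label{lem:two}
Let (A5), (A8) and (A9) hold. If (A10) holds at even one configuration $s_1<\dots<s_K$, then $K\le2$.
\end{lemma}

\begin{proof}
Suppose that $K\ge3$, and put $T=T(s_2)$, $S_-=S(s_1,s_2)$ and $S_+=S(s_2,s_3)$. Comparing the blocks $(1,2)$ and $(2,1)$ of $\mathcal T\mathcal S$ gives
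\begin{equation}\label{eq:blocks}
 TS_+=(TS_-)^\top .
\end{equation}
So $TS_+=S_-T$ and, by transposition, $TS_-=S_+T$. Hence $Z=S_+-S_-$ satisfies $TZ+ZT=0$. In an eigenbasis of $T$, with eigenvalues $t_1,t_2<0$, this reads $(t_i+t_j)Z_{ij}=0$, so $S_+=S_-$. By (A8), the points $F(s_1),F(s_2),F(s_3)$ are distinct and lie on a line with direction $S_+^{-1}\eta$. This contradicts (A5).
\end{proof}

\begin{remark}
As usual, definite matrices are taken to be symmetric. If one only requires $z^\top Mz<0$ for $z\ne0$, the conclusion persists when (A10) holds at all ordered configurations, which is how it is used in the proof in \cite{KST}. Indeed, \eqref{eq:blocks} then shows that $S(s_2,r)=S(s_2,s_3)$ for $s_2<r<s_3$, so $F(s_2),F(r),F(s_3)$ are collinear. We make no claim about the lemma if both requirements are weakened at once. Section~\ref{sec:general} does not depend on any reading of (A10).
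\end{remark}

We can now prove \cite[Theorem~5]{KST}, with fewer assumptions and with the exact limiting distance.

\begin{theorem}\label{thm:main}
Let $K\in\mathbb N$ and $\alpha=\infty$, and let (A1) and (A5)--(A10) hold. For all $\sigma,\tau>0$, the weights in \eqref{eq:weights}--\eqref{eq:v} converge to limits $s_1^*,\dots,s_K^*$, and
\begin{equation}\label{eq:concentration}
 \lim_{t\to\infty}\int|x-\bar x(s_k^*)|\dd\rho_t^k=0,\qquad k=1,\dots,K .
\end{equation}
Moreover,
\begin{equation}\label{eq:diverse}
 |f(\bar x(s_k^*))-f(\bar x(s_\ell^*))|\ge\dmin\qquad\text{for all }k\ne\ell,
\end{equation}
with equality for neighbors. The limiting weights and the Dirac measures at the points $\bar x(s_k^*)$ form a stationary solution.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two} we have $K\le2$. For $K=1$ the weight is constant. For $K=2$ the sum $s_1+s_2$ is constant, so the gap $g=s_2-s_1$ determines both weights and solves the autonomous scalar equation
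\[
 \dot g=-\frac2\tau\,u(d_1)\,g ,\qquad g(0)>0,
\]
whose right-hand side is continuous in $g$. In particular, $g(t)=g(0)\exp\bigl(-\frac2\tau\int_0^tu(d_1)\bigr)$ is positive. As a bounded solution of a scalar autonomous equation, $g$ is monotone and tends to a zero $g^*$ of the right-hand side. If $g^*=0$, then $d_1\to0$, so $u(d_1)<0$ and $\dot g>0$ for all large $t$. This is impossible for a positive function that tends to $0$. Hence $g^*>0$, and $d_1$ tends to the only root $\dmin$ of $u$.

In both cases $v_t^k\to\bar x(s_k^*)$, and Lemma~\ref{lem:swarm} gives \eqref{eq:concentration}. The limit is stationary because all $w_k$ vanish there and the coefficients of \eqref{eq:FP} vanish at $x=v_t$.
\end{proof}

\section{MSCBO with an arbitrary number of swarms}\label{sec:general}

The proof of the theorem of \cite{KST} is now complete. In view of Lemma~\ref{lem:two}, a result that applies to three or more swarms has to do without (A10). In this section we keep the conventions of Section~\ref{sec:setting} and assume only (A1), (A6) and that $F$ is injective, which is a consequence of (A8). As in \cite{KST}, the labels are sorted by weight. That is, we consider solutions of \eqref{eq:weights} that stay in
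\[
 \Omega\coloneqq\{\mathbf s\in I^K\colon s_1\le\dots\le s_K\}.
\]
This is an assumption on the solution; Remark~\ref{rem:basin} gives a sufficient condition on the initial weights.

\subsection{A coordinate adapted to the minimal distance}

The sign of $w_k$ is decided by comparing a chord of the front with $\dmin$. We look for a coordinate in which this amounts to comparing a difference with $1$. Such a coordinate is a threshold representation in the sense of Scott and Suppes \cite{SS}. We obtain it from the classical piecewise solution of Abel's functional equation, see \cite{Kuczma}.

\begin{lemma}\label{lem:h}
The chord length $|F(r)-F(s)|$ increases strictly when the interval $[s,r]\subset I$ is enlarged. Moreover, there is a continuous, strictly increasing function $h\colon\rr\to\rr$ such that
\begin{equation}\label{eq:sign}
 \sign u\bigl(|F(r)-F(s)|\bigr)=\sign\bigl(h(r)-h(s)-1\bigr)\qquad\text{for all }s\le r\text{ in }I .
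\end{equation}
\end{lemma}

\begin{proof}
Let $s<r$ and $\Delta=F(r)-F(s)\neq0$. By (A1), the affine function $c\mapsto c\Delta_1+(1-c)\Delta_2$ is positive at $s$ and negative at $r$. It is therefore positive at $0$ and negative at $1$, that is, $\Delta_1<0<\Delta_2$. So both components of $F$ are strictly monotone, which proves the first claim.

Extend $F$ continuously to $\rr$ by setting $F'=(-1,1)$ outside $I$. The first claim still holds, and chords become arbitrarily long in both directions. Hence the conditions $\varphi(s)>s$ and $|F(\varphi(s))-F(s)|=\dmin$ define a bijection $\varphi$ of $\rr$. It is increasing, since no interval $[s,\varphi(s)]$ can properly contain another one, and so it is a homeomorphism. As $\varphi$ has no fixed point, the intervals $[\varphi^j(0),\varphi^{j+1}(0))$, $j\in\mathbb Z$, partition $\rr$. Put $h(s)=s/\varphi(0)$ on $[0,\varphi(0))$ and extend it by $h\circ\varphi=h+1$. Then $h$ is continuous and strictly increasing, and both sides of \eqref{eq:sign} equal $\sign(r-\varphi(s))$.
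\end{proof}

\subsection{Convergence of the weights}

Equation \eqref{eq:weights} is a discrete conservation law. As is customary for nonlinear diffusion equations, we build an entropy from a primitive of the monotone function $h$.

\begin{theorem}\label{thm:general}
Let $K\in\mathbb N$, $\alpha=\infty$ and $\sigma,\tau>0$. Assume (A1), (A6) and that $F$ is injective. Then every solution of \eqref{eq:weights} that stays in $\Omega$ converges to an equilibrium $\mathbf s^*$, the swarms satisfy \eqref{eq:concentration}, and each $d_k$ tends to $\dmin$ or to $0$. In particular, \eqref{eq:diverse} holds whenever the limiting weights are distinct.
\end{theorem}

\begin{proof}
Put $\delta_k=h(s_{k+1})-h(s_k)$ and
\[
 E(\mathbf s)=\sum_{k=1}^K\int_0^{s_k}\bigl(h(r)-k\bigr)\dd r .
\]
Summation by parts gives
\begin{equation}\label{eq:decay}
 \frac{\mathrm d}{\mathrm dt}E=\sum_{k=1}^K\bigl(h(s_k)-k\bigr)(w_k-w_{k-1})=-\sum_{k=1}^{K-1}w_k\,(\delta_k-1).
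\end{equation}
By \eqref{eq:sign}, each term $w_k(\delta_k-1)$ is non-negative on $\Omega$ and vanishes only if $\delta_k\in\{0,1\}$. Since $\Omega$ is compact, $E$ and $\dot{\mathbf s}$ are bounded. Each term is thus integrable and uniformly continuous in $t$, and therefore tends to $0$. So the continuous function $\delta_k(t)$ can accumulate only at $0$ and $1$, and it converges to one of them. This means that $d_k\to0$ or $d_k\to\dmin$.

If $\mathbf s^*$ and $\mathbf s^{**}$ are accumulation points of $\mathbf s(t)$, it follows that $h(s_k^*)-h(s_k^{**})$ does not depend on $k$. This constant is zero, because $h$ is strictly increasing and $\sum_ks_k$ is conserved. Hence $\mathbf s(t)$ converges, and all $w_k$ vanish at the limit. Lemma~\ref{lem:swarm} gives \eqref{eq:concentration}, and the last assertion follows from the first claim of Lemma~\ref{lem:h}.
\end{proof}

\begin{remark}\label{rem:basin}
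Let $\hat{\mathbf s}$ be an interior point of $\Omega$ with $d_k=\dmin$ for all $k$. For any $K$, such points exist once $\dmin$ is small. Then $c=h(\hat s_k)-k$ does not depend on $k$, and the strictly convex function $E_c=E-c\sum_ks_k$ has its minimum at $\hat{\mathbf s}$. By \eqref{eq:decay}, a solution that starts in the non-empty open set $\{\mathbf s\in\Omega\colon E_c(\mathbf s)<\min_{\partial\Omega}E_c\}$ keeps a positive distance from $\partial\Omega$. For these initial weights, the order, the confinement to $I$ and the diversity \eqref{eq:diverse} all hold automatically.
\end{remark}

\subsection{Merging swarms}

The Lyapunov argument in \cite{KST} ends with the stationarity condition $u(d_k)\,(F(s_k)-F(s_{k+1}))=0$. This is the same alternative as in Theorem~\ref{thm:general}, but the case $d_k=0$ is not discussed there. We show that this case is exceptional, and that without (A10) it can happen.

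Only here do we use outside results. One is the stable manifold theorem for a hyperbolic saddle of a planar $C^1$ vector field. The other is \cite[Theorem~2]{Lee}: \emph{if $\Phi\colon\rr^K\to\rr^K$ is $C^1$ and $\det D\Phi$ vanishes nowhere, then the points whose iterates converge to some fixed point at which $D\Phi$ has an eigenvalue of modulus greater than $1$ form a Lebesgue null set.}

\begin{proposition}\label{prop:merging}
In the setting of Theorem~\ref{thm:general}, let $F$ be $C^1$ with $F'\ne0$ on $I$.
\begin{itemize}
 \item[(a)] Outside a Lebesgue null set of initial weights, every solution that stays in $\Omega$ satisfies \eqref{eq:diverse}.
 \item[(b)] Let $K=3$, and let $s<r$ be interior points of $I$ with $|F(r)-F(s)|=\dmin$. Then there is a solution that stays in the interior of $\Omega$ and converges to $(s,s,r)$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $u(z)$ is a smooth function of $z^2$, the vector field in \eqref{eq:weights} is $C^1$. We extend it from $I^K$ to a compactly supported $C^1$ field on $\rr^K$. At an equilibrium in $\Omega$, write the derivative of $w_k$ in a direction $\xi$ as $a_k\xi_{k+1}-b_k\xi_k$. If $d_k=0$, then $a_k=b_k=u(0)/\tau<0$. If $d_k=\dmin$, then, with $\Delta=F(s_{k+1})-F(s_k)$,
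\[
 (a_k,b_k)=\frac{u'(\dmin)(s_{k+1}-s_k)}{\tau\,\dmin}\,\bigl(\Delta\cdot F'(s_{k+1}),\ \Delta\cdot F'(s_k)\bigr).
\]
Both entries are positive. Indeed, $\Delta_1<0<\Delta_2$ and $F_1'\le0\le F_2'$ with $F'\ne0$, while (A6) forces $r_f<a_f$ and hence $u'(\dmin)>0$.

Define $p_1=1$, $p_{k+1}=p_ka_k/b_k>0$, $P=\diag(p_k)$ and $\Gamma=\diag(b_k/p_k)$. Let $D\colon\rr^K\to\rr^{K-1}$ be the surjective map $(D\xi)_k=\xi_{k+1}-\xi_k$. The Jacobian of \eqref{eq:weights} is $J=-D^\top\Gamma DP$, which is similar to the symmetric matrix $-P^{1/2}D^\top\Gamma DP^{1/2}$. By Sylvester's law of inertia, $J$ has one positive eigenvalue for each $k$ with $d_k=0$, one negative eigenvalue for each $k$ with $d_k=\dmin$, and a simple eigenvalue $0$. Part (a) now follows from Theorem~\ref{thm:general} and the quoted result, applied to the time-one map of the flow, whose differential at the equilibrium is $\e^J$.

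In (b), the point $(s,s,r)$ is therefore a hyperbolic saddle in the invariant plane $s_1+s_2+s_3=2s+r$. Let $\xi$ be an eigenvector for the eigenvalue $\kappa<0$. Then
\[
 \kappa\,\xi_1=\frac{u(0)}{\tau}(\xi_2-\xi_1),\qquad\xi_1+\xi_2+\xi_3=0,
\]
so $\xi_1=\xi_2$ would imply $\xi=0$. The stable curve, which is tangent to $\xi$, thus crosses the line $s_1=s_2$ transversally. Near the saddle one of its two branches lies in the interior of $\Omega$, and this branch is the required solution.
\end{proof}

\subsubsection{Example with three swarms}
Consider the problem $f(x)=\bigl(x^2+1,\ \frac12(x-1)^2+1\bigr)$ from \cite[Section~2.3.1]{KST}, where (A5), (A8) and (A9) are checked for it. Here
\[
 \bar x(s)=\frac{1-s}{1+s},\qquad F'(s)=\frac{4}{(1+s)^3}\,(s-1,\ s)\ne0 .
\]
For small $\dmin$ and any $\tau>0$, Proposition~\ref{prop:merging}(b) yields three swarms whose weights remain strictly ordered and inside $I$, although the first two swarms concentrate at the same point. Hence (A10) cannot simply be deleted from Theorem~\ref{thm:main}, and the exceptional set in Proposition~\ref{prop:merging}(a) is necessary.

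\section{Conclusion and outlook}\label{sec:conclusion}

The diversity theorem of \cite{KST} follows from a $2\times2$ matrix identity, a scalar differential equation and one test function. Its symmetry assumption restricts it to at most two swarms. For any number of swarms, the identity \eqref{eq:decay} takes the place of the block matrix argument. If the front is regularly parametrized, it leads to diversity for almost all initial weights whose solution remains ordered and inside $I$. Like the original theorem, all results here concern $\alpha=\infty$. For finite $\alpha$ the swarms act back on the weights, and it would be interesting to know whether $E$ still controls the resulting errors.

\end{document}
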